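\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\providecommand{\keywords}[1]{\textit{Keywords } #1}

\begin{document}

\title{Can the a.c.s.\ and g.a.c.s.\ distribution theorems be proved without interlacing?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Adriani, Schiavoni-Piazza, Serra-Capizzano and Tablino-Possio showed that asymptotic singular value distributions pass from a (generalized) approximating class of sequences to the approximated matrix-sequence, and that eigenvalue distributions do so in the Hermitian case. If the approximating symbols are defined on sets exhausting a domain of finite measure and converge in measure, their limit is a symbol of the approximated sequence.

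In this note we derive their four theorems from one short argument. An inequality for $\sum_j\min(\sigma_j,h)$, read off from the singular value decomposition, controls the hat functions, and linear interpolation gives all the other test functions. The eigenvalue case follows from the same inequality by a shift. No interlacing or minimax theorem is used, and singular values and eigenvalues are never ordered. The argument also applies to the eigenvalues of normal matrices.

\medskip
\noindent
\keywords{Spectral distribution of matrix-sequences, Approximating class of sequences, Unbounded domains, Hat functions.}

\section{Introduction}

A linear discretization of a partial or fractional differential equation produces systems
\[
A_n\mathbf u_n=\mathbf g_n
\]
whose size grows as the mesh is refined. The bulk of the spectrum of $A_n$ is often described by a single function, the symbol, which guides the design of iterative solvers. A standard way of finding the symbol is to replace $A_n$ by a simpler matrix $B_{n,t}$, at the cost of an error of small rank plus an error of small norm, and then to let $t\to\infty$. This is the method of approximating classes of sequences (a.c.s.).

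If the physical domain is unbounded or moving, $B_{n,t}$ typically comes from a subdomain. Its symbol is then defined on a set depending on $t$, and its size may be smaller than that of $A_n$. Adriani, Schiavoni-Piazza, Serra-Capizzano and Tablino-Possio \cite{ASST} introduced generalized a.c.s.\ (g.a.c.s.) for this situation and established four distribution theorems: for a.c.s.\ and for g.a.c.s., each for singular values and for eigenvalues of Hermitian matrices. The g.a.c.s.\ theorems have since served in the construction of unbounded generalized locally Toeplitz (GLT) sequences \cite{AS}.

Our purpose is to give a simpler proof of these results. We test the spectrum against the hat functions
\begin{equation}\label{hat}
T_{a,h}(x)=\max\{h-|x-a|,\,0\},\qquad a\in\R,\quad h>0.
\end{equation}
A hat can be expressed through the truncation $\min(\cdot,h)$ in two ways, one suited to singular values and one to eigenvalues. Everything therefore rests on the behaviour of $\sum_j\min(\sigma_j,h)$ under perturbations, which we control by bounding a minimum by a weighted mean.

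Section \ref{sec:prel} fixes the definitions and discusses the earlier proofs. Section \ref{sec:main} contains the new proof, with the variant for normal matrices in Subsection \ref{ssec:normal}. Two examples are given in Section \ref{sec:ex}, and Section \ref{sec:end} collects final comments and open questions.

\section{Spectral distribution and approximating classes of sequences}\label{sec:prel}

We denote by $\|\cdot\|$ the spectral norm and by $\mu$ the Lebesgue measure. For a $d\times d'$ matrix $X$, with $q=d\wedge d'=\min(d,d')$, we put
\[
M_\sigma(F,X)=\frac1q\sum_{j=1}^qF(\sigma_j(X)),\qquad
M_\lambda(F,X)=\frac1q\sum_{j=1}^qF(\lambda_j(X)).
\]
The second mean is used for square matrices with real eigenvalues, except in Subsection \ref{ssec:normal}. The letter $\xi$ stands for either $\sigma$ or $\lambda$. Clearly $|M_\xi(F,X)|\le\|F\|_\infty$.

\begin{defn}
Let $D\subset\R^\nu$ be measurable, with $0<\mu(D)<\infty$, and let $f:D\to\C^{p_1\times p_2}$ be measurable. The notation $\{A_n\}_n\sim_\xi(f,D)$ means that
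\[
\lim_{n\to\infty}M_\xi(F,A_n)=\frac1{\mu(D)}\int_DM_\xi(F,f(s))\,ds\qquad\forall F\in C_c(\R).
\]
\end{defn}

\begin{defn}[\cite{ASST}]\label{def:gacs}
Let $A_n$ have size $d_n\times d_n'$, and put $q_n=d_n\wedge d_n'$. Matrices $B_{n,t}$ of size $d_{n,t}\times d_{n,t}'$, $t=1,2,\dots$, form a g.a.c.s.\ for $\{A_n\}_n$ if there are integers $n_t$ and numbers $c(t),\omega(t),m(t)\to0$ such that, for $n>n_t$,
\begin{equation}\label{split}
A_n=C_{n,t}+R_{n,t}+N_{n,t},\qquad C_{n,t}=U_{n,t}(B_{n,t}\oplus0)V_{n,t},
\end{equation}
where $U_{n,t},V_{n,t}$ are unitary, the zero block brings the size to $d_n\times d_n'$, and
\[
\rank R_{n,t}\le c(t)q_n,\qquad\|N_{n,t}\|\le\omega(t),\qquad
m_{n,t}:=q_n-d_{n,t}\wedge d_{n,t}'\le m(t)q_n.
\]
The g.a.c.s.\ is called Hermitian if all $A_n$ and $B_{n,t}$ are Hermitian and $V_{n,t}=U_{n,t}^*$. An a.c.s.\ is the special case $C_{n,t}=B_{n,t}$.
\end{defn}

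The a.c.s.\ method originates with Tilli \cite{Tilli} and Serra-Capizzano \cite{Serra}; see \cite[Chapter 5]{GS} for a textbook account. The usual proof, followed in \cite{ASST}, makes the test function smooth and splits it into monotone parts. It then applies the interlacing and perturbation theorems, which come from the minimax principle, and estimates the index-shifted sums from above and from below. Eigenvalues require a second run with the Hermitian versions of those theorems. Random matrix theory has related tools: rank and norm inequalities for distribution functions, again based on interlacing \cite[Appendix A]{BS}, and resolvent estimates combined with the continuity theorem for Stieltjes transforms \cite[Section 2.4]{Tao}.

Our ingredients have their own history. Lemma \ref{lem} below is a special case of Rotfel'd's inequality \cite{Rot}, the subadditivity of $X\mapsto\sum_j\varphi(\sigma_j(X))$ for concave nondecreasing $\varphi$ with $\varphi(0)=0$. We do not invoke that theorem, because the case we need has a direct proof, in the spirit of the classical arguments for best low-rank approximation. The closest earlier use of such sums is by Barbarino and Garoni \cite{BG}, who employ them to metrize a.c.s.\ convergence. Truncations serve as building blocks for concave functions in \cite{Aud}, and the distances of the eigenvalues of a normal matrix from a point are used to study low-rank perturbations in \cite{GR}. The contribution of this note is the resulting route to the distribution theorems.

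\section{Main results}\label{sec:main}

We begin with the only matrix inequality that we need.

\begin{lem}\label{lem}
Let $A=B+R+N$ be $d\times d'$ matrices, $q=d\wedge d'$ and $h>0$. Then
\[
\Bigl|\sum_{j=1}^q\min(\sigma_j(A),h)-\sum_{j=1}^q\min(\sigma_j(B),h)\Bigr|\le h\rank R+q\|N\|.
\]
\end{lem}

\begin{proof}
Take singular value decompositions $A=\sum_{j=1}^qa_ju_jv_j^*$ and $B=\sum_{k=1}^qb_kx_ky_k^*$. Let $P$ be the orthogonal projector onto the vectors of $\ker R$ that are orthogonal to every $y_k$ with $b_k>h$. Then
\[
AP=\sum_{b_k\le h}b_kx_ky_k^*P+NP,\qquad\tr(I-P)\le\#\{k:b_k>h\}+\rank R.
\]
The minimum of $a_j$ and $h$ is at most their mean with weights $v_j^*Pv_j$ and $v_j^*(I-P)v_j$. Since $a_jv_j^*=u_j^*A$, this gives
\begin{align*}
\sum_j\min(a_j,h)&\le\sum_ju_j^*APv_j+h\sum_jv_j^*(I-P)v_j\\
&\le\sum_{b_k\le h}b_k+q\|N\|+h\tr(I-P)\\
&\le\sum_k\min(b_k,h)+q\|N\|+h\rank R.
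\end{align*}
In the second line we used $|u_j^*NPv_j|\le\|N\|$ and $\bigl|\sum_j(u_j^*x_k)(y_k^*Pv_j)\bigr|\le1$, the latter by the Cauchy--Schwarz and Bessel inequalities. Exchanging $A$ and $B$ completes the proof.
\end{proof}

\begin{thm}\label{main}
Let $\{\{B_{n,t}\}_n\}_t$ be a g.a.c.s.\ for $\{A_n\}_n$. Let $\xi=\sigma$, or let $\xi=\lambda$ and the g.a.c.s.\ be Hermitian.
\begin{itemize}
\item[(i)] If $\alpha_t(F)=\lim_{n\to\infty}M_\xi(F,B_{n,t})$ exists for every $t$ and every $F\in C_c(\R)$, then the following two limits exist and are equal:
\[
\lim_{n\to\infty}M_\xi(F,A_n)=\lim_{t\to\infty}\alpha_t(F)\qquad\forall F\in C_c(\R).
\]
\item[(ii)] Suppose that $\{B_{n,t}\}_n\sim_\xi(f_t,D_t)$ for every $t$, that $D_t\subset D_{t+1}$, and that $D=\bigcup_tD_t$ has finite measure. Let $f_t^E$ be the extension of $f_t$ by zero to $D$. If $f_t^E\to f$ almost everywhere or in measure, then $\{A_n\}_n\sim_\xi(f,D)$.
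\end{itemize}
\end{thm}

\begin{proof}
(i) With the notation of \eqref{split}, call a function $G:\R\to\C$ \emph{stable} if, for some constant $K$,
\[
|M_\xi(G,A_n)-M_\xi(G,C_{n,t})|\le K\bigl(c(t)+\omega(t)\bigr)\qquad\text{for all $t$ and all $n>n_t$}.
\]
Stable functions form a vector space, and this space contains every hat \eqref{hat}. Indeed, for $\xi=\sigma$ write
\[
T_{a,h}(x)=2\min(x,a)-\min(x,a-h)-\min(x,a+h).
\]
The function $\min(\cdot,s)$ is stable by Lemma \ref{lem} if $s>0$, and it is constant on $[0,\infty)$ if $s\le0$. For $\xi=\lambda$ write
\[
T_{a,h}(x)=h-\min(|x-a|,h).
\]
For Hermitian $X$ the numbers $|\lambda_j(X)-a|$ are the singular values of $X-aI$, so it suffices to apply Lemma \ref{lem} to $A_n-aI=(C_{n,t}-aI)+R_{n,t}+N_{n,t}$.

Fix $F\in C_c(\R)$ and $\varepsilon>0$. By uniform continuity, for small $h$ the piecewise linear interpolant
\[
G=h^{-1}\sum_{k\in\mathbb Z}F(kh)\,T_{kh,h}
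\]
satisfies $\|F-G\|_\infty\le\varepsilon$. The sum is finite, so $G$ is stable, with some constant $K$. Moreover, $C_{n,t}$ has the singular values (or eigenvalues) of $B_{n,t}$ together with $m_{n,t}$ zeros. Thus $M_\xi(F,C_{n,t})=(1-\theta)M_\xi(F,B_{n,t})+\theta F(0)$, where $\theta=m_{n,t}/q_n\le m(t)$. Hence, for $n>n_t$,
\begin{equation}\label{est}
|M_\xi(F,A_n)-M_\xi(F,B_{n,t})|\le2\varepsilon+K\bigl(c(t)+\omega(t)\bigr)+2\|F\|_\infty m(t).
\end{equation}
Let $\beta$ be any limit point of the bounded sequence $\{M_\xi(F,A_n)\}_n$. The right-hand side of \eqref{est} also bounds $|\beta-\alpha_t(F)|$. Letting $t\to\infty$ and then $\varepsilon\to0$, we find $\alpha_t(F)\to\beta$. In particular the limit point is unique, which proves (i).

(ii) Here
\[
\alpha_t(F)=\frac1{\mu(D_t)}\int_D\chi_{D_t}(s)\,M_\xi(F,f_t^E(s))\,ds.
\]
By (i) we may compute $\lim_t\alpha_t(F)$ along any subsequence, and we choose one on which $f_t^E\to f$ almost everywhere. Singular values and eigenvalues depend continuously on the matrix, so the integrand tends to $M_\xi(F,f(s))$ almost everywhere. It is bounded by $\|F\|_\infty$, and $\mu(D_t)\to\mu(D)\in(0,\infty)$. By dominated convergence the limit is $\mu(D)^{-1}\int_DM_\xi(F,f(s))\,ds$.
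\end{proof}

\begin{rem}
Theorems 4.1 and 4.2 of \cite{ASST} are the case of an a.c.s., with $\xi=\sigma$ and $\xi=\lambda$. Part (i) gives their first assertion, for domains of finite or infinite measure, and part (ii) gives the formula for the limit when $\mu(D)<\infty$. (The relation $\sim_{\xi,\text{moving}}$ in those statements is a notation and needs no proof.) Theorems 4.3 and 4.4 of \cite{ASST} are part (ii) for a g.a.c.s. If $t$ is a real parameter and the sets $D_t$ are nested, the proof is the same.

Two small improvements come at no cost. The convergence of $\alpha_t(F)$, assumed in \cite[Theorems 4.1 and 4.2]{ASST}, is automatic. Also, part (i) covers a g.a.c.s.\ with $\mu(D)=\infty$, a case postponed in \cite[Remark 4.2]{ASST}.
\end{rem}

\begin{rem}
Of the usual proof, only a uniform approximation of $F$ and the passage to the limit remain. Lemma \ref{lem} replaces the interlacing and perturbation theorems, in both their singular value and Hermitian forms, together with the monotone splitting and the shifted sums. The hypothesis on $B_{n,t}$ is applied only to $F$ itself, so it does not have to be extended to monotone functions without compact support. Finally, for $\xi=\lambda$ there is no need to make $R_{n,t}$ and $N_{n,t}$ Hermitian.
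\end{rem}

\subsection{Normal matrix-sequences}\label{ssec:normal}

Since the eigenvalues were never ordered, they need not be real. For related results on normal matrices see \cite{BGn,GR}.

\begin{thm}
Suppose that in Definition \ref{def:gacs} all $A_n$ and $B_{n,t}$ are normal and $V_{n,t}=U_{n,t}^*$. Then both parts of Theorem \ref{main} hold for $\xi=\lambda$, with $C_c(\C)$ in place of $C_c(\R)$ in the hypotheses and in the conclusions.
\end{thm}

\begin{proof}
Allow $a,x\in\C$ in \eqref{hat}. For normal $X$, the singular values of $X-aI$ are still $|\lambda_j(X)-a|$, so every $T_{a,h}$ is stable. Only the construction of $G$ changes. Given $F\in C_c(\C)$, the weighted averages
\[
F_h(x)=\frac3{\pi h^3}\int_\C F(a)\,T_{a,h}(x)\,d\mu(a)
\]
tend uniformly to $F$ as $h\to0$. For fixed $h$, the integrands, as functions of $a$, are equicontinuous and vanish outside the support of $F$. Hence the Riemann sums tend to $F_h$ uniformly in $x$. They are finite combinations of the functions $T_{a,h}$, and one of them serves as $G$.
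\end{proof}

\section{Applications and examples}\label{sec:ex}

\subsection{The Laplacian on an unbounded set of finite measure}

As in \cite{ASST}, take $\Omega=\{(x,y):x>0,\ 0<y<\min(1,x^{-2})\}$ and put $\Omega_t=\Omega\cap\{x<t\}$. For $n\ge2$, let $A_n$ be the five-point matrix on the nodes $(i/n,j/n)\in\Omega$, with $4$ on the diagonal and $-1$ for adjacent nodes. Let $B_{n,t}$ be its principal submatrix on $\Omega_t$. There are at least $(n-1)^2\ge n^2/4$ nodes, and at most $\sum_{i\ge tn}n^3/i^2\le2n^2/t$ of them lie outside $\Omega_t$. Setting their rows and columns to zero, we obtain a Hermitian g.a.c.s.\ with $m(t)=8/t$, $c(t)=16/t$ and $\omega(t)=0$.

By the theory of reduced GLT sequences \cite{Barb}, $\{B_{n,t}\}_n$ has the spectral symbol $f=4-2\cos\theta_1-2\cos\theta_2$ on the bounded set $\Omega_t\times[-\pi,\pi]^2$. Theorem \ref{main}(ii) then recovers $\{A_n\}_n\sim_\lambda(f,\Omega\times[-\pi,\pi]^2)$.

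\subsection{An exhaustion of a set of infinite measure}

Let $A_n=\operatorname{diag}(1/n,2/n,\dots,1)$, and let $B_{n,t}$ be its leading principal submatrix of order $\lceil nt/(t+1)\rceil$. This is a Hermitian g.a.c.s.\ with $c(t)=m(t)=1/(t+1)$ and $\omega(t)=0$. By Riemann sums, $\{B_{n,t}\}_n\sim_\lambda(f_t,(0,t))$ with $f_t(s)=s/(t+1)$. In agreement with Theorem \ref{main}(i), both $\alpha_t(F)$ and $M_\lambda(F,A_n)$ tend to $\int_0^1F(x)\,dx$. However, $f_t^E\to0$ everywhere on $D=(0,\infty)$. Thus, when $\mu(D)=\infty$, the pointwise limit of the symbols need not describe the distribution.

\section{Conclusions}\label{sec:end}

We obtained the a.c.s.\ and g.a.c.s.\ distribution theorems of \cite{ASST} from a single elementary inequality and linear interpolation. The same argument treats the singular values of rectangular matrices and the eigenvalues of Hermitian or normal ones. Two questions, both close to those raised in \cite{ASST}, are not settled here.
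\begin{enumerate}
\item When $\mu(D)=\infty$, which natural conditions on $(f_t,D_t)$ allow the limit in Theorem \ref{main}(i) to be computed from $f$ and the exhaustion?
\item For non-normal matrices, Lemma \ref{lem} still controls the singular values of all the shifts $A_n-aI$. Under which conditions, verifiable for discretizations on unbounded domains, does this information determine the eigenvalue distribution?
\end{enumerate}

\end{document}
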